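\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ob}{\mathcal O}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathbb M}
\newcommand{\R}{\mathbb R}
\newcommand{\ba}{\mathbf a}
\newcommand{\bj}{\mathbf j}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Quasilinear diffusion with white noise boundary flux:\\
renormalized static limit and maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a diffusion equation with a strongly monotone Lipschitz flux $\ba(x,\nabla y)$ and a stochastic dynamical boundary condition in a smooth bounded domain, and let the capacity $\eps$ of the boundary tend to zero at fixed noise intensity. The flux is Lipschitz in $x$ near the boundary. The boundary noise is additive, white in time, and has more than half a derivative in space. For a linear Robin term we prove that, after a deterministic correction of the boundary condition, the solutions converge to a solution of the quasilinear equation with white noise boundary flux. This solution is unique among finite energy perturbations of a nonlinear boundary layer. Odd fluxes need no correction. For fluxes that are asymptotically linear in the two normal directions, the correction has the form $|\log\eps|\,\mathfrak c$. We identify $\mathfrak c$ and show that the uncorrected solutions diverge whenever $\mathfrak c\neq0$. For these fluxes and almost everywhere nonvanishing noise, a monotone boundary nonlinearity with asymptotic slopes becomes linear in the limit. For bounded additive boundary controls and costs that do not involve the trace, we deduce convergence of the optimal values and, for $C^1$ coefficients, a maximum principle for the limit problem.

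\noindent\textbf{Keywords:} boundary noise, quasilinear stochastic evolution equation, dynamical boundary condition, renormalization, maximum principle

\noindent\textit{MSC 2020}: 60H15, 35K59, 35B25, 93E20
\end{abstract}

\section{Introduction}

Throughout, $T>0$ is fixed and $\Ob\subset\R^n$, $n\ge2$, is a bounded domain with $C^\infty$ boundary $\Gamma$ and outer unit normal $\nu$. Given a strongly monotone Lipschitz vector field $\ba(x,\cdot)$ and $\eps\in(0,1]$, consider the system
\begin{equation}\label{state}
\left\{
\begin{array}{ll}
dy=\dv\ba(x,\nabla y)\,dt+b\,dw &\text{in }(0,T)\times\Ob,\\[3pt]
\eps\,dy=[-\ba(\xi,\nabla y)\cdot\nu-\gamma(\xi,y)-g+K]\,dt+\tilde b\,d\tilde w
&\text{on }(0,T)\times\Gamma,\\[3pt]
y(0)=y_0.&
\end{array}\right.
\end{equation}
Here $w,\tilde w$ are independent cylindrical Wiener processes, $\eps$ is the capacity of the boundary, and $K=K(\xi)$ is a deterministic source. The flux $g=\mathsf g(\xi,u(t,\xi))$ is produced by a boundary control $u$, whose cost is
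\begin{equation}\label{cost}
J_\eps(u)=\E\left[\int_0^T\!\Big(\int_\Ob\ell(x,y)\,dx+\int_\Gamma\bar\ell(\xi,u)\,d\xi\Big)dt
+\int_\Ob\psi(x,y(T))\,dx\right].
\end{equation}

For $\eps=1$ and $K=0$, systems of this kind were solved by Bonaccorsi and Ziglio \cite{BZi} and by Barbu, Bonaccorsi and Tubaro \cite{BBT}. Bonaccorsi and Z\u alinescu \cite{BZ} proved a maximum principle for them. The time derivative on $\Gamma$ is what allows these works to combine a nonlinear operator with boundary noise. By It\^o's formula the noise supplies energy at a rate proportional to $1/\eps$, so the variational theory applies as long as $\eps>0$.

The classical model of boundary noise is the static one, $\eps=0$, in which the flux itself is a white noise. It has been studied for equations with linear principal part; see Da Prato and Zabczyk \cite{DZ}, Sowers \cite{So}, Schnaubelt and Veraar \cite{SV}, and Neam\c tu and Seitz \cite{NS}. The corresponding control problems on an interval are treated by Debussche, Fuhrman and Tessitore \cite{DFT} and by Guatteri \cite{Gu}. Wang and Duan \cite{WD} consider limits from dynamical to static conditions for semilinear equations. To our knowledge, there has been no solution theory for the static problem with a flux that is nonlinear in $\nabla y$.

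There are two obstacles. Already for the heat equation, $\nabla y$ has size $1/r$ at distance $r$ from $\Gamma$, so the energy is infinite and the flux is not integrable. Moreover, the nonlinearity does not become small at small scales. On the half-line, for a positively homogeneous flux, the static problem is invariant in law under parabolic scaling. One therefore cannot expand around a Gaussian solution.

We construct solutions of the static problem and show that they are the limits of \eqref{state}. We assume that $\ba$ is Lipschitz in $x$ near $\Gamma$ and that $\tilde b$ is Hilbert--Schmidt into $H^{\alpha_0}(\Gamma)$ for some $\alpha_0>1/2$. The results are the following.
\begin{itemize}
\item If $\gamma$ is linear, there are deterministic, time independent sources $K_\eps$ for which the solutions converge, uniformly over bounded sets of controls. The limit satisfies a finite part version of the weak formulation, and it is the only solution that differs from the boundary layer by a function of finite energy. If $\ba$ is odd, then $K_\eps=0$ (Theorem \ref{main}).
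\item Suppose that $\ba(\xi,p\nu)=p\,\ba_\pm(\xi)+O(|p|^\mu)$ as $p\to\pm\infty$, with $\mu<1/2$. Then the source can be taken equal to $|\log\eps|\,\mathfrak c$, where $\mathfrak c$ is given by \eqref{c} and contains the divergence of a noise induced current along $\Gamma$. The solutions with $K=0$ converge if $\mathfrak c=0$ and diverge otherwise. Divergence occurs on every domain for a smooth flux of gradient type (Theorem \ref{log} and the example after it).
\item For the same fluxes, if the noise intensity is positive almost everywhere, a monotone $\gamma$ with limiting slopes $\gamma_\pm$ at $\pm\infty$ is replaced in the limit by a linear law. Its slope is $\gamma_+$, $\gamma_-$ or their average, according to the sign of $(\ba_+-\ba_-)\cdot\nu$ (Theorem \ref{nonlin}).
\item In both settings the costs \eqref{cost} converge uniformly in the control when $\mathsf g$ is bounded. For $C^1$ coefficients, optimal controls of the limit problem satisfy a pointwise maximum principle, with no convexity assumption on the control set (Theorem \ref{mp}). We do not address the existence of optimal controls.
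\end{itemize}

As in the method of Da Prato and Debussche \cite{DD}, we subtract a singular object and solve for a remainder. Here that object is itself nonlinear. At each point of $\Gamma$ it is the derivative of a solution of $m_t=A(m_{rr})$ on the half-line with Brownian boundary data. We control it by the comparison principle and the Gaussian Poincar\'e inequality. The use of this inequality in renormalization is due, in a different setting, to Linares, Otto, Tempelmayr and Tsatsoulis \cite{LOTT}.

The closest precedent for our correction is the work of Gerencs\'er and Hairer \cite{GH}. They found logarithmic boundary counterterms, also caused by an expectation of size $1/r$, for subcritical semilinear equations with interior noise. A renormalization for linear equations with Brownian boundary data appears in \cite{Lin}. Linearization of a nonlinearity by rough noise is known for interior Gaussian noise; see \cite{AHR}.

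Section 2 contains the hypotheses and a linear estimate. Section 3 studies the problem on the half-line, and Section 4 the limit $\eps\to0$. Section 5 deals with asymptotically linear coefficients, and Section 6 with the control problem.

\section{Preliminaries}

Let $V=H^1(\Ob)$ and $\Sigma=(0,T)\times\Gamma$. A bar denotes the trace, and for $\eps\in[0,1]$ we put
\[
(v,\varphi)_\eps=\int_\Ob v\varphi\,dx+\eps\int_\Gamma\bar v\bar\varphi\,d\xi,
\qquad \|v\|_\eps^2=(v,v)_\eps .
\]
The norm of $H^\alpha(\Gamma)$ is written $|\cdot|_\alpha$. For $0<\alpha<1$,
\begin{equation}\label{gag}
|f|_\alpha^2\simeq|f|_0^2+\int_\Gamma\!\int_\Gamma
\frac{|f(\xi)-f(\xi')|^2}{|\xi-\xi'|^{n-1+2\alpha}}\,d\xi\,d\xi'.
\end{equation}
Brackets denote duality. An element $f\in H^{-1/2}(\Gamma)$ acts on $V$ by $\varphi\mapsto\langle f,\bar\varphi\rangle$.

Fix $r_0\in(0,1]$ so small that $x=\xi-r\nu(\xi)$, $(\xi,r)\in\Gamma\times[0,r_0]$, defines coordinates on a closed collar of $\Gamma$. Let $\Ob_r=\{x\in\Ob:\operatorname{dist}(x,\Gamma)>r\}$, and write $\varphi(r)$ for the function $\xi\mapsto\varphi(\xi-r\nu(\xi))$. In the collar,
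\[
dx=\Lambda\,d\xi\,dr,\qquad \nabla\varphi=-\nu\,\partial_r\varphi+\Theta\nabla_\Gamma\varphi ,
\]
where $\Lambda=1+O(r)$ is smooth and positive and $\Theta=I+O(r)$ is a smooth automorphism of the tangent space.

The following hypotheses hold throughout.
\begin{description}
\item[(A$_0$)] $\ba:\Ob\times\R^n\to\R^n$ is Carath\'eodory, $\ba(\cdot,0)\in L^2$, and for some $0<\delta\le c_0$,
\[
|\ba(x,\zeta)-\ba(x,\zeta')|\le c_0|\zeta-\zeta'|,\qquad
(\ba(x,\zeta)-\ba(x,\zeta'))\cdot(\zeta-\zeta')\ge\delta|\zeta-\zeta'|^2 .
\]
\item[(A$_1$)] In the collar, $|\ba(x,\zeta)-\ba(x',\zeta)|\le C|x-x'|(1+|\zeta|)$.
\item[(B)] $b:L^2(\Ob)\to L^2(\Ob)$ and $\tilde b:L^2(\Gamma)\to H^{\alpha_0}(\Gamma)$ are Hilbert--Schmidt, for some $\alpha_0>1/2$.
\item[(C$_0$)] $\gamma$ is Carath\'eodory, $\gamma(\xi,\cdot)\in C^1(\R)$, $\gamma(\xi,0)=0$ and $0\le D_y\gamma\le c_0$.
\end{description}
We may assume $\alpha_0\le3/4$, and we fix $\vartheta>0$ with $\alpha:=\frac12+4\vartheta<\alpha_0$. The initial datum $y_0\in L^2(\Ob)\times L^2(\Gamma)$ is deterministic, and $(\mathcal F_t)$ is the augmented filtration of the noise. Write
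\[
W(t,\xi)=\tilde b\tilde w(t)(\xi)=\sum_j b_j(\xi)\beta_j(t),\qquad \sigma(\xi)^2=\sum_jb_j(\xi)^2 ,
\]
with independent standard Brownian motions $\beta_j$ and $\sigma\ge0$. For almost every $\xi$, $W(\cdot,\xi)$ is a Brownian motion of variance $\sigma(\xi)^2$ per unit time. We use a jointly measurable version.

For $\eps>0$, $g\in L^2(\Sigma)$ and $K\in H^{-1/2}(\Gamma)$, system \eqref{state} has a unique variational solution \cite[Theorem 4.2.4]{PR}. It lies in $L^2(\Omega\times(0,T);V)$ and satisfies, for $\varphi\in V$,
\begin{multline}\label{weak}
(y(t)-y_0,\varphi)_\eps+\int_0^t\Big[\int_\Ob\ba(x,\nabla y)\cdot\nabla\varphi\,dx
+\langle\gamma(\cdot,\bar y)+g-K,\bar\varphi\rangle\Big]ds\\
=(bw(t),\varphi)_0+\langle W(t),\bar\varphi\rangle .
\end{multline}

We fix a map $\ba_\Gamma:\Gamma\times\R\to\R^n$ with $\ba_\Gamma(\xi,0)=0$ such that $A_\xi(p):=\ba_\Gamma(\xi,p)\cdot\nu(\xi)$ has difference quotients in $[\delta,c_0]$ and, for some $\mu\in[0,1/2)$,
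\begin{equation}\label{aG}
\begin{aligned}
|\ba_\Gamma(\xi,p)-\ba_\Gamma(\xi',p')|&\le C(|p-p'|+|\xi-\xi'|\,|p|),\\
|\ba(\xi,p\nu)-\ba_\Gamma(\xi,p)|&\le C(1+|p|^\mu).
\end{aligned}
\end{equation}
Such a map always exists. The \emph{standard choice} equals $\ba(\xi,p\nu)-\ba(\xi,0)$ for $|p|\ge1$ and is linear on $[-1,0]$ and on $[0,1]$. Section 5 uses a different one.

Let $\chi\in C_c^\infty([0,r_0))$ equal $1$ near $0$, and set $S_r=\chi(r)e^{r^2\Delta_\Gamma}$ and $S_r'=\partial_rS_r$. The spectral theorem gives
\begin{equation}\label{S}
\begin{gathered}
|S_rf-f|_0\le Cr^\alpha|f|_\alpha,\qquad |S_rf|_1+|S_r'f|_0\le Cr^{\alpha-1}|f|_\alpha,\\
|S_r'f|_{-1/2}\le Cr^{\alpha-1/2}|f|_\alpha .
\end{gathered}
\end{equation}
By the trace theorem and interpolation with $|\varphi(r)-\bar\varphi|_0\le Cr^{1/2}\|\varphi\|_V$,
\begin{equation}\label{tr}
|\varphi(r)|_{1/2}\le C\|\varphi\|_V,\qquad
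|\varphi(r)-\bar\varphi|_{1-\alpha}\le Cr^{\alpha-1/2}\|\varphi\|_V .
\end{equation}

The energy space is $\cE=L^2(0,T;V)\cap C([0,T];L^2(\Ob))$. Rough boundary sources will belong to the completion $\cY$ of $L^2(\Sigma)$ for the norm
\[
\|f\|_\cY^2=\int_\R\langle\tau\rangle^{-2\vartheta}|\hat f(\tau)|^2_{-1/2+3\vartheta}\,d\tau .
\]
Here $\langle\tau\rangle=(1+\tau^2)^{1/2}$, and $\hat f$ is the Fourier transform in time of $f$ extended by zero. All negative Sobolev norms in time are understood in this way. The embedding $L^2(\Sigma)\subset\cY$ is compact. Since $t\mapsto\mathbf 1_{(0,t)}$ is continuous in $H^\vartheta(\R)$, the expression $\int_0^t\langle f,\bar\varphi\rangle ds$ extends continuously to $f\in\cY$ and is continuous in $t$.

For $\eps\in[0,1]$ and $F\in L^2(0,T;V^*)$, let $v=\cL_\eps F$ solve
\[
\tfrac d{dt}(v,\varphi)_\eps+(v,\varphi)_V=\langle F,\varphi\rangle,\qquad v(0)=0 .
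\]
Let $y^\circ_\eps$ solve the same equation with initial datum $y_0$ and with the noise $b\,dw$ in place of $F\,dt$.

\begin{lemma}\label{linear}
The operators $\cL_\eps$ are bounded from $L^2(0,T;V^*)$ and from $\cY$ into $\cE$, uniformly in $\eps$. On both spaces they converge strongly to $\cL_0$. Moreover, $y^\circ_\eps\to y^\circ_0$ in $L^2(\Omega;\cE)$.
\end{lemma}

\begin{proof}
The first bound is the energy estimate. For $f\in L^2(\Sigma)$, solve on the whole time axis, take the Fourier transform and test with $\hat v$. Put $N^2=\langle\tau\rangle\|\hat v\|_{L^2}^2+\|\hat v\|_V^2$. The real and imaginary parts, together with the trace theorem in $H^{1-3\vartheta}(\Ob)$, give
\[
N^2\le C|\hat f|_{-1/2+3\vartheta}\|\hat v\|_{L^2}^{3\vartheta}\|\hat v\|_V^{1-3\vartheta}
\le C\langle\tau\rangle^{-3\vartheta/2}|\hat f|_{-1/2+3\vartheta}\,N .
\]
Hence $\int\langle\tau\rangle^\vartheta N^2d\tau\le C\|f\|_\cY^2$. This bounds $v$ in $L^2(\R;V)\cap H^{(1+\vartheta)/2}(\R;L^2(\Ob))$, and so in $\cE$.

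If $F\in C_c^\infty(0,T;V^*)$, then $v=\cL_0F\in H^1(0,T;V)$ and $v-\cL_\eps F=\eps\cL_\eps\partial_t\bar v\to0$. Strong convergence follows by density.

Finally, It\^o's formula gives $\E\|y^\circ_\eps\|_\cE^2\le C(\|y_0\|_\eps^2+\|b\|_{HS}^2)$. By linearity and density we may thus assume that $y_0\in C_c^\infty(\Ob)\times\{0\}$ and that $b$ has finite rank with range in $C_c^\infty(\Ob)$. Then $X=y_0+bw$ has zero trace and $y^\circ_\eps=X-\cL_\eps((X,\cdot)_V)$, which converges.
\end{proof}

\section{The boundary layer}

\subsection{Pathwise estimates}

Let $A:\R\to\R$ vanish at $0$ and have difference quotients in $[\delta,c_0]$. Let $\eps\in[0,1]$, and let $\omega$ be a continuous function on $[0,T]$ with $\omega(0)=0$. All functions are extended by zero to negative times. In this section $(\cdot,\cdot)_\eps$ is the scalar product of the measure $dr+\eps\delta_0$ on $[0,\infty)$.

Suppose first that $\omega$ is Lipschitz. The monotone problem
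\begin{equation}\label{layer}
\tfrac d{dt}(Z,\varphi)_\eps=\int_0^\infty A(-Z_r)\varphi_r\,dr+\dot\omega\,\varphi(0),
\quad\varphi\in H^1(\R_+),\qquad Z(0)=0,
\end{equation}
has a unique solution in $L^2(0,T;H^1)\cap C([0,T];L^2)$. For $\eps>0$ it is a gradient flow with square integrable forcing. In that case $Z\in L^\infty(0,T;H^1)$ by \cite[Th\'eor\`eme 3.6]{Br}, so $Z$ is continuous up to $r=0$. Put
\[
p=-Z_r,\qquad q=A(p),\qquad m(t,r)=\int_0^tq(s,r)\,ds .
\]
Integrating \eqref{layer} in time, we find $Z=-m_r$, $m\in C([0,T];H^1)$, and
\begin{equation}\label{m}
m_t=A(m_{rr}),\qquad (m-\eps m_r)(t,0)=\omega(t).
\end{equation}
We use two tools.

\emph{Comparison.} Let $e$ be bounded and continuous on $[0,T]\times[0,\infty)$, with $e(0,\cdot)=0$ and $e_t,e_{rr}\in L^2_{\rm loc}$. If $\eps>0$, assume also that $e_r$ is continuous. Let $k$ be measurable with values in $[\delta,c_0]$, and let $\Psi\in C^2([0,\infty))$ be nonnegative and concave. Then
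\begin{equation}\label{CP}
|e_t-ke_{rr}|\le-\delta\Psi'',\quad |e-\eps e_r|\le\Psi-\eps\Psi'\text{ at }r=0
\quad\Longrightarrow\quad|e|\le\Psi .
\end{equation}
Indeed, after adding a small multiple of $1+r$ we may assume $\Psi\to\infty$. The maximum principle for strong solutions \cite[Theorem 7.1]{Li} requires only $L^2$ derivatives in one space dimension. It shows that a positive maximum of $\pm e-\Psi$ is attained at $r=0$, where the boundary inequality excludes it.

Let $m'$ correspond to another triple $(A',\omega',\eps')$. Then $e=m-m'$ solves $e_t=ke_{rr}+f$ with such a $k$ and with $f=A(p')-A'(p')$. For fixed $A$ and $\eps$, a constant $\Psi$ gives the first inequality below. The second follows from it by translating $\omega$ in time:
\begin{equation}\label{contr}
\|m[\omega]-m[\omega']\|_\infty\le\|\omega-\omega'\|_\infty,\qquad
\delta|p|\le|q|\le\|\dot\omega\|_\infty .
\end{equation}

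\emph{Local estimate.} For $r>0$, $t_1<t_2\le T$ and any function $\omega_0$ of $t$ alone,
\begin{equation}\label{LE}
\int_{t_1}^{t_2}\!\!\int_r^{2r}|p-p'|^2\le
C\int_{t_1-r^2}^{t_2}\int_{r/2}^{3r}\big(f^2+r^{-4}|m-m'-\omega_0|^2\big).
\end{equation}
To see this, note that $X=Z-Z'$ solves $X_t=(kX_r-f)_r$. Take a parabolic cutoff $\chi_1$ between the two rectangles and test with $\chi_1^4X$. With $L^2$ norms on the larger rectangle,
\[
\|\chi_1^2X_r\|^2\le C\|f\|^2+Cr^{-2}\|\chi_1X\|^2 .
\]
Since $X=-(e-\omega_0)_r$, integration by parts gives
\[
\|\chi_1X\|^2\le2\|e-\omega_0\|\,\|\chi_1^2X_r\|+Cr^{-2}\|e-\omega_0\|^2,
\]
and \eqref{LE} follows.

By \eqref{contr} and \eqref{LE}, the functions $m$, $Z=-m_r$, $p$ and $q$ are defined for every continuous $\omega$ by uniform approximation. For $\eps>0$ the boundary value of $Z$ is $\bar Z=(\omega-m(\cdot,0))/\eps$.

Let $\eta\in(0,1/4)$ be arbitrary, and let $[\omega]$ be the H\"older seminorm of order $(1-\eta)/2$. Put $Q_r=(0,T)\times(r,2r)$. Constants may depend on $\eta$, $\delta$, $c_0$ and $T$, but not on $\eps$ or $r$.

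\begin{lemma}\label{path}
\begin{enumerate}
\item[(i)] $|p|\le C[\omega]r^{-1-\eta}$, $|Z|\le C[\omega]r^{-\eta}$ and $\sup_t\|Z(t)\|_\eps\le C[\omega]$.
\item[(ii)] For fixed $A$ and $\omega$ with $[\omega]<\infty$, we have $Z_\eps\to Z_0$ uniformly on $[0,T]\times[r,\infty)$ for every $r>0$, and
\[
\|p_\eps-p_0\|_{L^2(Q_r)}\le C[\omega]\eps^{1-\eta}r^{-3/2}.
\]
\item[(iii)] If $\eps'=\eps\le r$ and $|A(p)-A'(p)|\le\lambda|p|$ for all $p$, with $0\le\lambda\le c_0$, then
\[
\|p-p'\|_{L^2(Q_r)}\le C\big([\omega-\omega']+\lambda^{1-\eta}[\omega]\big)r^{-1/2-\eta}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $l>0$ let $\omega^l(t)=l^{-2}\int_{t-l^2}^t\omega$. Then
\[
[\omega^l]\le[\omega],\qquad\|\omega-\omega^l\|_\infty\le[\omega]l^{1-\eta},\qquad
\|\dot\omega^l\|_\infty\le[\omega]l^{-1-\eta}.
\]
In particular, it suffices to prove the estimates for Lipschitz data.

Compare $\omega$ with $\omega^r$. By \eqref{contr} and \eqref{LE}, the mean of $p^2$ over $(t-r^2,t)\times(r,2r)$ is at most $C[\omega]^2r^{-2-2\eta}$. The spatial difference quotients of $Z$ solve linear uniformly parabolic equations in divergence form. Moser's local bound \cite[Chapter VI]{Li} therefore gives the pointwise estimate for $p$. Integration from infinity gives the one for $Z$. Combining this with \eqref{contr},
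\begin{equation}\label{moll}
|p[\omega^l]|\le C[\omega](r+l)^{-1-\eta},\qquad|Z[\omega^l]|\le C[\omega]l^{-\eta}.
\end{equation}

For the datum $\omega^\eps$, the difference $m_\eps-m_0$ equals $-\eps\bar Z_\eps$ at $r=0$. Use \eqref{moll} and \eqref{CP} with the Dirichlet condition, and then return to $\omega$ by \eqref{contr}. This yields
\[
\|m_\eps-m_0\|_\infty\le C[\omega]\eps^{1-\eta}.
\]
Part (ii) follows from \eqref{LE} and from Landau's inequality $\|e_r\|_\infty^2\le4\|e\|_\infty\|e_{rr}\|_\infty$ on $[r,\infty)$. We also obtain $\eps\bar Z^2\le C[\omega]^2$. Testing \eqref{layer} with $\chi_2^2Z$, where $\chi_2=0$ on $[0,1]$ and $\chi_2=1$ on $[2,\infty)$, bounds $\int_2^\infty Z(t)^2$ by $C\int_{Q_1}Z^2$. This completes (i).

For (iii), fix $r\ge\eps$ and call the space variable $\varrho$. Suppose first that $A=A'$, and let $\omega_0=\omega-\omega'$ and $L=\varrho+r$. With a probability density $\chi_3\in C_c^\infty(0,1)$, set
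\[
D(t,\varrho)=\int\omega_0(t-L^2s)\chi_3(s)\,ds .
\]
Then $|D-\omega_0|+L|D_\varrho|+L^2(|D_t|+|D_{\varrho\varrho}|)\le C[\omega_0]L^{1-\eta}$. The function $\Psi=C'[\omega_0]L^{1-\eta}$ satisfies $\Psi(0)-\eps\Psi'(0)\ge\eta\Psi(0)$. For large $C'$, \eqref{CP} thus applies to $m-m'-D$. Hence $|m-m'-\omega_0|\le C[\omega_0]r^{1-\eta}$ for $\varrho\le3r$, and \eqref{LE} gives the claim.

Suppose next that $\omega=\omega'$ and $\lambda>0$, and put $l=\lambda r$. For the datum $\omega^l$, \eqref{moll} gives $|f|\le C\lambda[\omega](\varrho+l)^{-1-\eta}$. We can apply \eqref{CP} with
\[
\Psi=C'\lambda[\omega]\big((\varrho+l)^{1-\eta}+\eps l^{-\eta}\big),
\]
which is at most $C[\omega](\lambda r)^{1-\eta}$ for $\varrho\le3r$. By \eqref{contr}, the same bound holds for $|m-m'|$ with the datum $\omega$. Now use \eqref{LE}, estimating $f$ by (i). The triangle inequality combines the two cases.
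\end{proof}

\subsection{Brownian data}

Let $\omega=\sigma\beta$, with $\beta$ a standard Brownian motion. Then $\E[\omega]^2\le C\sigma^2$. For $\eps>0$, the function $Z$ just constructed is the variational solution of the stochastic equation \eqref{layer}. Indeed, let $\omega_j$ be the dyadic piecewise linear interpolations of $\omega$. When $A(p)=p$, the solution driven by $\omega_j$ is the conditional expectation of the variational solution given $\omega_j$, so it converges in $L^2(\Omega\times(0,T);H^1)$. Subtracting this linear solution and using monotonicity gives the same convergence for every $A$.

Consequently, let $(\omega,\omega')$ be a pair of correlated Brownian motions, and let $A,A'$ be as in Lemma \ref{path}(iii). It\^o's formula for $\|Z\|_\eps^2$ and $\|Z-Z'\|_\eps^2$ gives
\begin{equation}\label{ito}
\E\int_0^T\!\!\int_0^\infty p^2\le\frac{C\sigma^2}\eps,\qquad
\E\int_0^T\!\!\int_0^\infty|p-p'|^2\le\frac C\eps\big(\E|\omega(T)-\omega'(T)|^2+\lambda^2\sigma^2\big).
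\end{equation}

For a process $X$ we write
\[
\M X=\frac1T\int_0^T\E X(t)\,dt .
\]
The next lemma says that a Lipschitz function of $p$, once centered, is no larger than space-time white noise when tested against a deterministic function.

\begin{lemma}\label{white}
Let $F:\R\to\R$ be $1$-Lipschitz with $F(0)=0$. Uniformly in $\eps\in[0,1]$,
\begin{equation}\label{mean}
\int_0^T\!\!\int_0^\infty|\E F(p)-\M F(p)|^2\,dr\,dt\le C\sigma^2 .
\end{equation}
For deterministic $h\in L^2((0,T)\times\R_+)$ vanishing near $r=0$,
\begin{equation}\label{wn}
\E\Big|\int_0^T\!\!\int_0^\infty(F(p)-\M F(p))\,h\,dr\,dt\Big|^2\le C\sigma^2\|h\|_{L^2}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $s\in(0,T)$ and let $\omega'(t)=\omega(t\vee s)-\omega(s)$. Then $p[\omega'](s+\cdot)$ has the law of $p$. The solution for $\omega'$ vanishes at time $s$, and afterwards the two solutions have the same forcing. Monotonicity and Lemma \ref{path}(i) give, first for Lipschitz data and then by approximation,
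\[
2\delta\int_s^T\!\!\int_0^\infty|p[\omega]-p[\omega']|^2\le C[\omega]^2 .
\]
Hence $\int_0^{T-s}\|\E F(p(t+s))-\E F(p(t))\|^2_{L^2(\R_+)}dt\le C\sigma^2$. Integration in $s$ proves \eqref{mean}.

The energy estimate and the inequality $|X(0)|^2\le2\|X\|_{L^2}\|X_r\|_{L^2}$ also give
\[
\|p[\omega+\omega_1]-p[\omega]\|_{L^2((0,T)\times\R_+)}\le C\|\dot\omega_1\|_{L^2(0,T)} .
\]
Thus $\iint F(p)h$, as a function of $\beta$, is Lipschitz in Cameron--Martin directions with constant $C\sigma\|h\|_{L^2}$. By the Gaussian Poincar\'e inequality \cite[Chapter 5]{Bo}, its variance is at most $C\sigma^2\|h\|_{L^2}^2$. Together with \eqref{mean}, this proves \eqref{wn}.
\end{proof}

\section{The static limit}

\subsection{The renormalized equation}

In this section $\gamma(\xi,y)=\gamma_*(\xi)y$, with $0\le\gamma_*\le c_0$. For $\eps\in[0,1]$, let $Z_\eps,m_\eps,p_\eps,q_\eps$ be the functions of $(t,\xi,r)$ obtained in Section 3 with $A=A_\xi$ and $\omega=W(\cdot,\xi)$. Define the tangential flux and the boundary layer by
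\[
\bj_\eps=\ba_\Gamma(\xi,p_\eps)-q_\eps\nu,\qquad z_\eps(r)=\Lambda^{-1}S_rZ_\eps(r),
\]
with $z_\eps=0$ outside the collar. For $0\le r<r_0$ and $(\eps,r)\ne(0,0)$, set
\begin{equation}\label{K}
G_{\eps,r}=-\dv_\Gamma\int_r^{r_0}\bj_\eps\,d\varrho+\gamma_*Z_\eps(r),\qquad
K_{\eps,r}=\M G_{\eps,r},\qquad K_\eps=K_{\eps,0}.
\end{equation}
We shall see that $K_{\eps,r}\in H^{\alpha-1}(\Gamma)\subset H^{-1/2}(\Gamma)$. These sources are deterministic and do not depend on $t$, $y_0$, $b$ or $g$.

A measurable process $y$ is a \emph{renormalized solution} of the static problem if $y-z_0\in\cE$ almost surely and, for all $t\in[0,T]$ and $\varphi\in C^\infty(\overline\Ob)$,
\begin{multline}\label{ren}
(y(t)-y_0,\varphi)_0+\lim_{r\to0}\int_0^t\Big[\int_{\Ob_r}\ba(x,\nabla y)\cdot\nabla\varphi\,dx
+\langle\gamma_*y(s,r)+g-K_{0,r},\bar\varphi\rangle\Big]ds\\
=(bw(t),\varphi)_0+\langle W(t),\bar\varphi\rangle .
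\end{multline}
Here $y(s,r)$ is the restriction of $y(s)$ to depth $r$, and the limit is in probability.

\begin{theorem}\label{main}
Assume (A$_0$), (A$_1$), (B) and $\gamma(\xi,y)=\gamma_*(\xi)y$ with $0\le\gamma_*\le c_0$. For every $g\in L^2(\Sigma)$ there is a unique renormalized solution $y^g$, and it is adapted. Let $y^g_\eps$ solve \eqref{state} with $K=K_\eps$. For every bounded set $\mathcal G\subset L^2(\Sigma)$ and every $r>0$,
\begin{equation}\label{conv}
\lim_{\eps\to0}\E\sup_{g\in\mathcal G}\Big(\sup_{t\le T}\|y^g_\eps-y^g\|^2_{L^2(\Ob)}
+\int_0^T\|\nabla y^g_\eps-\nabla y^g\|^2_{L^2(\Ob_r)}dt\Big)=0 .
\end{equation}
If $\ba(x,\cdot)$ is odd and $\ba_\Gamma$ is the standard choice, then all the $K_{\eps,r}$ vanish.
\end{theorem}

\noindent\textit{Remark.} The proof constructs the solutions path by path, simultaneously for all $g$, and gives
\begin{equation}\label{lip}
\|y^g_\eps-y^{g'}_\eps\|_\cE+\|y^g-y^{g'}\|_\cE\le C\|g-g'\|_\cY
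\end{equation}
with a deterministic constant. We use these versions in \eqref{conv}. A progressively measurable $g$ can then be substituted into them.

\subsection{The residual of the layer}

We first show that the layer inherits the tangential regularity of the noise. Let
\[
\|X\|_{\alpha',r}^2=\E\int_0^T\!\!\int_r^{2r}|X(t,\cdot,\varrho)|_{\alpha'}^2\,d\varrho\,dt,
\qquad 0\le\alpha'\le\alpha_0 .
\]
Compare two points $\xi,\xi'$, with $\lambda=\min(C|\xi-\xi'|,c_0)$. Use Lemma \ref{path}(iii) for $r\ge\eps$ and \eqref{ito} for $r<\eps$. We have $\E[W(\cdot,\xi)-W(\cdot,\xi')]^2\le C\sum_j|b_j(\xi)-b_j(\xi')|^2$ and $1-\eta>\alpha_0$. Hence \eqref{gag}, (B) and \eqref{aG} give, for all $r>0$,
\begin{equation}\label{H}
\begin{gathered}
\|p_\eps\|_{\alpha_0,r}+\|q_\eps\|_{\alpha_0,r}+\|\bj_\eps\|_{\alpha_0,r}\le Cr^{-1/2-\eta},\\
\E\int_0^T|Z_\eps(r)|_{\alpha_0}^2dt\le Cr^{-2\eta}.
\end{gathered}
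\end{equation}
The second line follows from the first because $Z_\eps(r)=\int_r^\infty p_\eps$. For $\eps>0$, \eqref{ito} also gives
\begin{equation}\label{Heps}
\E\int_0^T\!\!\int_0^\infty\big(|p_\eps|^2_{\alpha_0}+|\bj_\eps|^2_{\alpha_0}\big)\,dr\,dt\le C/\eps .
\end{equation}
In particular, $G_{\eps,r}\in L^2(\Omega\times(0,T);H^{\alpha-1}(\Gamma))$.

By Lemma \ref{path}(ii) and interpolation, $p_\eps,q_\eps,\bj_\eps$ converge in $\|\cdot\|_{\alpha,r}$ as $\eps\to0$, for each $r>0$. Parts (i) and (ii) of that lemma also give
\begin{equation}\label{zconv}
z_\eps\to z_0\quad\text{in }L^2\big(\Omega;C([0,T];L^2(\Ob))\cap L^2(0,T;H^1(\Ob_r))\big),\quad r>0 .
\end{equation}
Differentiating $z_\eps$ and using \eqref{S}, we find at depth $r$
\begin{equation}\label{gradz}
|\nabla z_\eps-p_\eps\nu|_0\le C\big(r^\alpha|p_\eps|_\alpha+r^{\alpha-1}|Z_\eps|_\alpha\big).
\end{equation}
Taking $\eta$ small, we conclude that for $\eps>0$ the layer $z_\eps$ belongs to $L^2(\Omega\times(0,T);V)$. Its trace is $\bar Z_\eps$.

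Finally, $S_r$ is self-adjoint and $Z_\eps=-\partial_rm_\eps$. An integration by parts and \eqref{m} give, for $\eps\in[0,1]$ and smooth $\varphi$,
\begin{equation}\label{zeq}
(z_\eps(t),\varphi)_\eps=\langle W(t),\bar\varphi\rangle
+\lim_{r\to0}\int_0^t\!\!\int_r^{r_0}\langle q_\eps,\partial_\varrho(S_\varrho\varphi(\varrho))\rangle\,d\varrho\,ds .
\end{equation}
Define the residual $R_{\eps,r}$ by
\[
\langle R_{\eps,r},\varphi\rangle=\int_{\Ob_r}\ba(x,\nabla z_\eps)\cdot\nabla\varphi\,dx
+\int_r^{r_0}\big[\langle q_\eps,\partial_\varrho(S_\varrho\varphi(\varrho))\rangle
-\langle\bj_\eps,\nabla_\Gamma\bar\varphi\rangle\big]d\varrho .
\]

\begin{proposition}\label{res}
As $(\eps,r)\to(0,0)$, including along either axis, $R_{\eps,r}$ converges in $L^2(\Omega\times(0,T);V^*)$ and $G_{\eps,r}-K_{\eps,r}$ converges in $L^2(\Omega;\cY)$. We call the limits $R$ and $G$.
\end{proposition}

\begin{proof}
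Choose $\eta<\vartheta/2$ with $\mu(1+\eta)<1/2$. Split the integrals in $\varrho$ over the intervals $I=(l,2l)\cap(r,r_0)$, where $l=2^{-j}r_0$ and $j\ge1$. For fixed $l$ the contribution of $I$ converges, by the preceding discussion. So do the integral over $\Ob_{r_0}$ and the term $Z_\eps(r_0)$ in $Z_\eps(r)=Z_\eps(r_0)+\int_r^{r_0}p_\eps$. It therefore suffices to bound the contribution of $I$ by a positive power of $l$, uniformly in $(\eps,r)$.

\emph{The residual.} Since $\ba_\Gamma(\xi,p_\eps)=q_\eps\nu+\bj_\eps$, at depth $\varrho$ we have
\[
\Lambda\,\ba(x,\nabla z_\eps)\cdot\nabla\varphi=-q_\eps\partial_\varrho\varphi+\bj_\eps\cdot\nabla_\Gamma\varphi
+\mathbf e_\eps\cdot\nabla\varphi .
\]
Here $\mathbf e_\eps$ is a Lipschitz function of $(\nabla z_\eps,p_\eps)$. By (A$_0$), (A$_1$) and \eqref{aG},
\[
|\mathbf e_\eps|\le C\big(|\nabla z_\eps-p_\eps\nu|+\varrho|p_\eps|+|p_\eps|^\mu+1\big).
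\]
The contribution of $I$ to $\langle R_{\eps,r},\varphi\rangle$ is thus
\[
\int_I\big[\langle\mathbf e_\eps,\nabla\varphi\rangle+\langle S_\varrho q_\eps-q_\eps,\partial_\varrho\varphi\rangle
+\langle S'_\varrho q_\eps,\varphi(\varrho)\rangle+\langle\bj_\eps,\nabla_\Gamma(\varphi(\varrho)-\bar\varphi)\rangle\big]d\varrho .
\]
By \eqref{S}, \eqref{H}, \eqref{gradz} and Lemma \ref{path}(i),
\[
\|\mathbf e_\eps\|_{0,l}+\|Sq_\eps-q_\eps\|_{0,l}\le C\big(l^{4\vartheta-\eta}+l^{1/2-\mu(1+\eta)}\big).
\]
This bounds the first two terms. By \eqref{S} and \eqref{tr}, the last two are at most
\[
Cl^{\alpha-1/2}\|\varphi\|_V\int_I(|q_\eps|_\alpha+|\bj_\eps|_\alpha)\,d\varrho .
\]
By \eqref{H}, their norm in $L^2(\Omega\times(0,T);V^*)$ is at most $Cl^{4\vartheta-\eta}$.

\emph{The boundary source.} Let $X$ be $\int_I(\bj_\eps-\M\bj_\eps)d\varrho$ or $\int_I(p_\eps-\M p_\eps)d\varrho$. From \eqref{H}, and from \eqref{wn} applied at each $\xi$ with $h=e^{-i\tau t}\mathbf 1_I$, we get
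\[
\E\int_\R|\hat X(\tau)|_\alpha^2\,d\tau\le Cl^{-2\eta},\qquad
\E\int_\R\langle\tau\rangle^{-2}|\hat X(\tau)|_0^2\,d\tau\le Cl .
\]
Since $(1-\vartheta)\alpha\ge\frac12+3\vartheta$, interpolation gives
\[
\E\int_\R\langle\tau\rangle^{-2\vartheta}|\hat X(\tau)|^2_{1/2+3\vartheta}\,d\tau\le Cl^{\vartheta-2\eta}.
\]
Both $\dv_\Gamma$ and multiplication by $\gamma_*$ map $H^{1/2+3\vartheta}(\Gamma)$ boundedly into $H^{-1/2+3\vartheta}(\Gamma)$. This is the required bound in $\cY$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

For $\eps\in[0,1]$ define a random, time dependent operator $\cB_\eps:V\to V^*$ by
\begin{multline*}
\langle\cB_\eps v,\varphi\rangle+(v,\varphi)_V=
\int_\Ob[\ba(x,\nabla z_\eps+\nabla v)-\ba(x,\nabla z_\eps)]\cdot\nabla\varphi\,dx\\
+\langle\gamma(\cdot,\bar Z_\eps+\bar v)-\gamma(\cdot,\bar Z_\eps),\bar\varphi\rangle .
\end{multline*}
For $\eps=0$ the last term means $\langle\gamma_*\bar v,\bar\varphi\rangle$. The right-hand side vanishes at $v=0$, is Lipschitz from $V$ to $V^*$, and is monotone with lower bound $\delta\|\nabla v-\nabla v'\|_{L^2}^2$. These properties hold with deterministic constants, however large $\nabla z_\eps$ is.

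For $h\in\cE$, the equation $v+\cL_\eps\cB_\eps v=h$ is a monotone parabolic equation for $v-h$ with zero initial datum. It has a unique solution $v=\Phi_\eps(h)\in\cE$. The energy estimate and Gronwall's lemma give
\begin{equation}\label{Phi}
\Phi_\eps(0)=0,\qquad\|\Phi_\eps(h)-\Phi_\eps(h')\|_\cE\le C\|h-h'\|_\cE ,
\end{equation}
with $C$ deterministic and independent of $\eps$.

Put $F_\eps=R_{\eps,0}+G_{\eps,0}-K_\eps$ for $\eps>0$, and $F_0=R+G$. Subtracting \eqref{zeq} from \eqref{weak}, we see that $v=y^g_\eps-z_\eps$ satisfies
\begin{equation}\label{veq}
(v(t)-y_0,\varphi)_\eps+\int_0^t\big[(v,\varphi)_V+\langle\cB_\eps v+F_\eps+g,\varphi\rangle\big]ds=(bw(t),\varphi)_0 .
\end{equation}
Now let $y=z_0+v$ with $v\in\cE$. As $r\to0$, we have $v(r)\to\bar v$ in $L^2(\Sigma)$. Also $z_0(r)-Z_0(r)\to0$ in $L^2(\Omega\times\Sigma)$, by \eqref{S} and \eqref{H}. Proposition \ref{res} and \eqref{zeq} show that the limit in \eqref{ren} exists and that \eqref{ren} is equivalent to \eqref{veq} with $\eps=0$. For every $\eps\in[0,1]$, uniqueness for the linear equation makes \eqref{veq} equivalent to
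\[
v=\Phi_\eps(h_\eps),\qquad h_\eps:=y^\circ_\eps-\cL_\eps(F_\eps+g).
\]
This proves existence, uniqueness and \eqref{lip}.

Fix $g$ and let $v_\eps=\Phi_\eps(h_\eps)$. Since $v_0=\Phi_\eps(v_0+\cL_\eps\cB_\eps v_0)$, estimate \eqref{Phi} gives
\begin{equation}\label{stab}
\|v_\eps-v_0\|_\cE\le C\|h_\eps-h_0\|_\cE+C\|\cL_\eps\cB_\eps v_0-\cL_0\cB_0v_0\|_\cE .
\end{equation}
The first term tends to zero in $L^2(\Omega)$, by Lemma \ref{linear} and Proposition \ref{res}. For the second, $\nabla z_\eps\to\nabla z_0$ in measure, and the difference of fluxes in $\cB_\eps v_0$ is dominated by $c_0|\nabla v_0|$. Hence $\cB_\eps v_0\to\cB_0v_0$ in $L^2(\Omega\times(0,T);V^*)$, and Lemma \ref{linear} applies again.

Together with \eqref{zconv}, this proves \eqref{conv} for a single $g$, and it shows that $y^g$ is adapted. The set $\mathcal G$ is precompact in $\cY$, so \eqref{lip} and a finite covering give \eqref{conv} in general.

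If $\ba$ is odd, so is the standard $\ba_\Gamma$. Replacing $W$ by $-W$ then changes the signs of $Z_\eps$ and $\bj_\eps$, and therefore $K_{\eps,r}=0$.\qed

\section{Asymptotically linear coefficients}

In this section we assume in addition:
\begin{description}
\item[(A$_2$)] There are $\ba_\pm:\Gamma\to\R^n$ and $\mu\in[0,1/2)$ such that
\[
|\ba(\xi,p\nu)-p^+\ba_+(\xi)+p^-\ba_-(\xi)|\le C(1+|p|^\mu),\qquad p^\pm=\max(\pm p,0).
\]
\end{description}
By (A$_0$) and (A$_1$), the fields $\ba_\pm$ are Lipschitz and $k_\pm:=\ba_\pm\cdot\nu\in[\delta,c_0]$. We take $\ba_\Gamma=p^+\ba_+-p^-\ba_-$. Then $A_\xi(p)=k_+p^+-k_-p^-$ and
\begin{equation}\label{pj}
p=\frac{q^+}{k_+}-\frac{q^-}{k_-},\qquad
\bj=q^+\Big(\frac{\ba_+}{k_+}-\nu\Big)-q^-\Big(\frac{\ba_-}{k_-}-\nu\Big).
\end{equation}

\subsection{The logarithmic correction}

\begin{theorem}\label{log}
Assume (A$_2$) and the hypotheses of Theorem \ref{main}. There is a strictly positive function $\kappa=\kappa(k_+,k_-)$, with $\kappa(k,k)=\pi^{-1}\sqrt{k/2}$, such that
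\begin{equation}\label{c}
\mathfrak c=-\dv_\Gamma\Big[\kappa\sigma\Big(\frac{\ba_+}{k_+}-\frac{\ba_-}{k_-}\Big)\Big]
+\gamma_*\kappa\sigma\Big(\frac1{k_+}-\frac1{k_-}\Big)
\end{equation}
belongs to $H^{-1/2}(\Gamma)$ and has the following properties.
\begin{enumerate}
\item[(i)] $K_\eps-|\log\eps|\,\mathfrak c$ and $K_{0,r}-|\log r|\,\mathfrak c$ converge in $H^{-1/2}(\Gamma)$. The solutions of \eqref{state} with $K=|\log\eps|\,\mathfrak c$ have a limit in the sense of \eqref{conv}.
\item[(ii)] Let $\tilde y^g_\eps$ solve \eqref{state} with $K=0$. If $\mathfrak c\ne0$, there is $c_1>0$ such that, for every bounded $\mathcal G\subset L^2(\Sigma)$,
\[
\lim_{\eps\to0}\mathbb P\Big(\inf_{g\in\mathcal G}\|\tilde y^g_\eps\|_{L^2((0,T)\times\Ob)}\ge c_1|\log\eps|\Big)=1 .
\]
\end{enumerate}
\end{theorem}

\noindent\textit{Remark.} The field in square brackets is tangent to $\Gamma$. The inward and outward normal fluxes balance on average, but they are deflected differently, and a mean current along the boundary remains. By (ii), no bounded control can compensate for its divergence.

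\begin{proof}
\emph{Step 1: the constant $\kappa$.} Fix $k_\pm$, and take $\omega=\beta$ in Section 3, now for all positive times. For either sign let
\[
N_{\eps,t}(r)=\frac1t\int_0^t\E\,q_\eps^\pm(s,r)\,ds .
\]
Positive homogeneity of $A$ and Brownian scaling give $N_{\eps,\lambda^2t}(r)=\lambda^{-1}N_{\eps/\lambda,t}(r/\lambda)$. By \eqref{mean}, $\|N_{\eps,t}-N_{\eps,T}\|_{L^2(\R_+)}\le C$ for $t\in[T/4,T]$ and $\eps\in[0,1]$. Taking $\lambda=2^j$, we obtain
\[
\|N_{\eps,t}-N_{\eps,4^jT}\|_{L^2(\R_+)}\le C2^{-j/2},\qquad t\in[4^{j-1}T,4^jT].
\]
Thus $N_{\eps,t}$ has a limit $N_{\eps,\infty}$ as $t\to\infty$. By scaling,
\begin{equation}\label{N}
\|N_{\eps,T}-N_{\eps,\infty}\|_{L^2(\R_+)}\le C,\quad
N_{\eps,\infty}(r)=\frac1\eps N_{1,\infty}\Big(\frac r\eps\Big),\quad
N_{0,\infty}(r)=\frac{\kappa_\pm}r .
\end{equation}

For $\eps=0$, the function $\int_0^T\E q\,dt=\E m(T,r)$ is bounded in $r$. Hence $(\kappa_+-\kappa_-)/r\in L^2(0,1)$, so $\kappa_+=\kappa_-=:\kappa$.

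Suppose $\kappa=0$. Then $r\mapsto\E\int_0^T|m_t(t,r)|dt$ is square integrable, so it is at most $r^{-1/2}$ along some sequence $r\to0$. Also $|m(t,r)-\beta(t)|\le C[\beta]r^{1-\eta}$, by Lemma \ref{path}(i). Sum the absolute increments of $\beta$ over a uniform partition into $\lceil r^{-3/2}\rceil$ intervals and take expectations. This gives $r^{-3/4}\le C(r^{-1/2}+r^{-1/2-\eta})$, which is false for small $r$. Thus $\kappa>0$.

If $k_\pm=k$, then $q(t,r)$ is the Wiener integral of the kernel $r(4\pi ks^3)^{-1/2}e^{-r^2/(4ks)}$. Its variance tends to $k/(\pi r^2)$ as $t\to\infty$, which gives the stated value of $\kappa(k,k)$.

\emph{Step 2: the expansion at a point.} By Lemma \ref{path}(ii),
\[
\int_{\sqrt\eps}^\infty|N_{\eps,T}-N_{0,T}|\,dr\le C\eps^{1/2-\eta}\le C\eps^{1/4}.
\]
With $L=\eps^{-1/2}$, this and \eqref{N} yield
\[
\int_L^{2L}\Big|N_{1,\infty}-\frac\kappa r\Big|dr
=\int_{\sqrt\eps}^{2\sqrt\eps}|N_{\eps,\infty}-N_{0,\infty}|\,dr\le CL^{-1/2}.
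\]
The function $N_{1,\infty}$ is integrable near $0$, by \eqref{ito} and \eqref{N}. Hence $\int_0^LN_{1,\infty}=\kappa\log L+\kappa'+O(L^{-1/2})$ for some $\kappa'$. Moreover, \eqref{N} gives
\[
\int_r^{r_0}N_{0,T}=\kappa|\log r|+\kappa''+O(r^{1/2})
\]
for some $\kappa''$. Splitting at $\sqrt\eps$, we conclude that
\begin{equation}\label{exp}
\int_0^{r_0}N_{\eps,T}=\int_0^{\sqrt\eps}N_{\eps,\infty}+\int_{\sqrt\eps}^{r_0}N_{0,T}+O(\eps^{1/4})
=\kappa|\log\eps|+\kappa'+\kappa''+O(\eps^{1/4}).
\end{equation}
All constants are bounded uniformly for $k_\pm\in[\delta,c_0]$.

\emph{Step 3: proof of (i).} The profile at $\xi$ has the law of $\sigma(\xi)$ times the profile above. By \eqref{pj}, Step 2 therefore gives the expansion of the term containing $\gamma_*$ in \eqref{K}, in $L^2(\Gamma)$. Let $\mathbf v$ be the field in square brackets in \eqref{c}. Step 2 also shows that
\[
\M\int_l^{2l}\bj_0,\qquad \M\int_l^{r_0}\bj_0-|\log l|\,\mathbf v,\qquad
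\M\int_0^{r_0}\bj_l-|\log l|\,\mathbf v
\]
converge in $L^2(\Gamma)$ at rate $l^{1/4}$ as $l\to0$. The first limit is $\mathbf v\log2$.

Suppose a family $X_l$ converges in $L^2(\Gamma)$ at this rate and $|X_l|_{\alpha'}\le C_\eta l^{-\eta}$ for every small $\eta>0$. Then it converges in $H^{\alpha''}(\Gamma)$ for every $\alpha''<\alpha'$. Indeed, interpolation bounds $|X_l-X_{l'}|_{\alpha''}$, for $l/2\le l'\le l$, by a positive power of $l$.

Apply this to the first family with $\alpha'=\alpha_0$, using \eqref{H}. It gives $\mathbf v\in H^\alpha(\Gamma)$. Then apply it to the other two with $\alpha'=\alpha$, using \eqref{H} and, for depths below $\eps=l$, \eqref{Heps}. They converge in $H^{1/2}(\Gamma)$, which proves the first assertion of (i). The second follows because adding to $F_\eps$ a term convergent in $H^{-1/2}(\Gamma)$ does not affect the proof of Theorem \ref{main}.

\emph{Step 4: proof of (ii).} Put $Y=(y^g_\eps-\tilde y^g_\eps)/|\log\eps|$ and $\mathfrak c_\eps=K_\eps/|\log\eps|$. Then $\mathfrak c_\eps\to\mathfrak c$ in $H^{-1/2}(\Gamma)$. Outside a null set, for all $g$,
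\begin{gather*}
\tfrac12\|Y(t)\|_\eps^2+\delta\int_0^t\|\nabla Y\|_{L^2}^2\,ds\le\int_0^t\langle\mathfrak c_\eps,\bar Y\rangle\,ds,\\
|T\langle\mathfrak c_\eps,\bar\varphi\rangle-(Y(T),\varphi)_\eps|\le C\|Y\|_{L^2(0,T;V)}\|\varphi\|_V .
\end{gather*}
Consider any sequence of deterministic functions satisfying these inequalities, with $\eps\to0$. By the first inequality it is bounded in $L^2(0,T;V)$. If it tended to zero in $L^2((0,T)\times\Ob)$, it would tend to zero weakly in $L^2(0,T;V)$. The first inequality would then give strong convergence and $\|Y(T)\|_\eps\to0$, and the second would give $\mathfrak c=0$.

Hence $\|Y\|_{L^2((0,T)\times\Ob)}\ge2c_1$ for small $\eps$, with a deterministic $c_1>0$. Since $\sup_{g\in\mathcal G}\|y^g_\eps\|_{L^2((0,T)\times\Ob)}$ is bounded in probability, (ii) follows.
\end{proof}

\noindent\textbf{Example.} Let $\ba(\zeta)=\zeta+\frac12\sqrt{1+\zeta_1^2}\,(1,0,\dots,0)$, which is the gradient of a smooth uniformly convex function. Take $\gamma=0$ and $W(t,\xi)=\beta(t)$. Then (A$_2$) holds with $\mu=0$, and
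\[
k_\pm=1\pm\tfrac12|\nu_1|\nu_1,\qquad
\frac{\ba_+}{k_+}-\frac{\ba_-}{k_-}=\frac{|\nu_1|}{k_+k_-}\nabla_\Gamma x_1 .
\]
Therefore
\[
\langle\mathfrak c,x_1\rangle=\int_\Gamma\frac{\kappa|\nu_1|(1-\nu_1^2)}{k_+k_-}\,d\xi>0 .
\]
The uncorrected solutions diverge on every smooth bounded domain, although the boundary noise is a single Brownian motion, constant in space.

\subsection{Nonlinear boundary conditions}

We now allow a general $\gamma$ satisfying (C$_0$) and:
\begin{description}
\item[(C$_1$)] For almost every $\xi$, $\sigma(\xi)>0$ and the limits $\gamma_\pm(\xi)=\lim_{y\to\pm\infty}D_y\gamma(\xi,y)$ exist.
\end{description}
Define
\begin{equation}\label{gstar}
\gamma_*=\begin{cases}\gamma_+&\text{where }k_+<k_-,\\
\frac12(\gamma_++\gamma_-)&\text{where }k_+=k_-,\\
\gamma_-&\text{where }k_+>k_-.\end{cases}
\end{equation}
Let $K_\eps$ and $y^g$ be given by Theorem \ref{main} for the linear law $\gamma_*y$. Put
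\[
\tilde\gamma(\xi,y)=\gamma(\xi,y)-\gamma_*(\xi)y,\qquad
K'_\eps(\xi)=\E\tilde\gamma(\xi,\bar Z_\eps(T,\xi)).
\]

\begin{theorem}\label{nonlin}
Assume (A$_0$)--(A$_2$), (B), (C$_0$) and (C$_1$). The solutions of \eqref{state} with the nonlinear law $\gamma$ and with $K=K_\eps+K'_\eps$ converge to $y^g$ in the sense of \eqref{conv}. Moreover, $|K'_\eps|_0=o(|\log\eps|)$.
\end{theorem}

\begin{proof}
Write $X=\bar Z_\eps$ and $\tilde\gamma'=D_y\tilde\gamma$. In the proof of Theorem \ref{main}, estimate \eqref{Phi} used only (C$_0$). For $\eps>0$, the source $F_\eps$ now contains the additional term $\tilde\gamma(X)-K_\eps'$. By \eqref{stab} and Lemma \ref{linear}, convergence follows once we show that
\begin{equation}\label{goal}
\tilde\gamma(X)-K'_\eps\to0,\qquad\tilde\gamma(X+\bar v_0)-\tilde\gamma(X)\to0
\qquad\text{in }L^2(\Omega;\cY).
\end{equation}

\emph{Step 1: bounds on the trace.} Fix $\xi$ and write $W(\cdot,\xi)=\sigma\beta$. The difference of two solutions of \eqref{layer} solves a linear equation with form $\int kY_r\varphi_r$, where $\delta\le k\le c_0$. Use $L^p$ norms for the measure $dr+\eps\delta_0$. The propagator $U(t,s)$ of this equation and its adjoint are contractions in $L^1$ and $L^\infty$. From $\|Y\|_\infty^3\le C\|Y\|_1\int Y_r^2$ we get $\|Y\|_2^6\le C\|Y\|_1^4\int Y_r^2$, uniformly in $\eps$. Nash's argument \cite{Na} therefore gives
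\[
\|U(t,s)\|_{1\to2}+\|U(t,s)\|_{2\to\infty}\le C(t-s)^{-1/4}.
\]

The forcing acts through $\eps^{-1}\mathbf 1_{\{0\}}$, which has $L^1$ norm $1$ and $L^\infty$ norm $1/\eps$. By Duhamel's formula, a perturbation $\omega_1$ of the datum changes $X(t)$ by at most $C\int_0^t\min((t-s)^{-1/2},\eps^{-1})|\dot\omega_1|ds$. This holds for Lipschitz data, and then in general by \eqref{contr}. Hence $X(t)$ has a Malliavin derivative, with
\[
|D_sX(t)|\le C\sigma\min\big((t-s)^{-1/2},\eps^{-1}\big)\mathbf 1_{s<t}.
\]
Setting $\Xi(t,t')=\int D_sX(t)D_sX(t')\,ds$, we obtain
\begin{equation}\label{var}
\operatorname{Var}X(t)\le C\sigma^2(1+|\log\eps|),\qquad
|\Xi(t,t')|\le C\sigma^2\big(1+|\log|t-t'||\big).
\end{equation}

Restart the equation at time $T-t$, as in Lemma \ref{white}. The bound on $\|U\|_{2\to\infty}$ and Lemma \ref{path}(i) give
\begin{equation}\label{coup}
X(T)=X'+\Delta,\qquad X'\overset{\rm law}=X(t),\qquad\|\Delta\|_{L^2(\Omega)}\le C\sigma t^{-1/4}.
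\end{equation}
Together with \eqref{pj} and \eqref{exp}, this yields
\begin{equation}\label{EX}
\E X(t)=\kappa\sigma(k_+^{-1}-k_-^{-1})|\log\eps|+O(\sigma t^{-1/4}).
\end{equation}

\emph{Step 2: limits at a point.} We claim that, for distinct $t,t'\in(0,T]$, $|X(t)|\to\infty$ in probability and the four quantities
\begin{equation}\label{four}
\begin{gathered}
\E[\tilde\gamma'(X(t))\tilde\gamma'(X(t'))],\qquad
\E[\tilde\gamma'(X(t))\tilde\gamma'(X(t'))\Xi(t,t')],\\
\E\tilde\gamma(X(t))-K'_\eps,\qquad K'_\eps/|\log\eps|
\end{gathered}
\end{equation}
tend to zero.

Suppose $k_+\ne k_-$. By \eqref{var} and \eqref{EX}, $X(t)/|\log\eps|$ converges in $L^2(\Omega)$ to a nonzero constant with the sign of $k_--k_+$. By \eqref{gstar}, $\tilde\gamma'$ tends to zero at that end of the real line. This gives the first, second and fourth limits. The third follows from \eqref{coup}, because $\int_0^1\tilde\gamma'(X'+\lambda\Delta)d\lambda$ is bounded and tends to zero in probability.

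Suppose $k_\pm=k$. The layer equation is linear, and the Laplace transform gives
\[
X(t)=\sigma\int_0^tH_\eps(t-s)\,d\beta(s),\qquad
H_\eps(t)=\frac1\eps e^{kt/\eps^2}\operatorname{erfc}\frac{\sqrt{kt}}\eps\longrightarrow\frac1{\sqrt{\pi kt}} .
\]
Thus $X$ is a centered Gaussian process whose variances tend to infinity. Its covariance is $\Xi$, which is deterministic and stays bounded at $(t,t')$. The signs of $X(t)$ and $X(t')$ are therefore asymptotically uncorrelated. Since $\tilde\gamma'(y)-\frac12(\gamma_+-\gamma_-)\operatorname{sgn}y\to0$ as $|y|\to\infty$, the first two limits follow. The variances of $X(T)$ and $X(t)$ differ by $\sigma^2\int_t^TH_\eps^2=O(1)$, so their standard deviations differ by $o(1)$. This gives the third limit. The fourth follows from \eqref{var}.

\emph{Step 3: conclusion.} The inverse Fourier transform of $\langle\tau\rangle^{-2\vartheta}$ is bounded by $C|t|^{2\vartheta-1}$. Applying the Poincar\'e inequality at each frequency, we get
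\begin{multline*}
\E\|\tilde\gamma(X)-\E\tilde\gamma(X)\|^2_{H^{-\vartheta}}\\
\le C\int_0^T\!\!\int_0^T|t-t'|^{2\vartheta-1}
\big|\E[\tilde\gamma'(X(t))\tilde\gamma'(X(t'))\Xi(t,t')]\big|\,dt\,dt' .
\end{multline*}
By \eqref{var}, \eqref{four} and dominated convergence, the integral of this over $\Gamma$ tends to zero. Step 1 also gives $|\E\tilde\gamma(X(t))-K'_\eps|\le C\sigma t^{-1/4}$ and $|K'_\eps|\le C\sigma(1+|\log\eps|)$. Dominated convergence now proves the first limit in \eqref{goal} and the assertion on $K'_\eps$.

Since $|X|\to\infty$ in measure, $\tilde\gamma(X+\bar v_0)-\tilde\gamma(X)-\tilde\gamma'(X)\bar v_0\to0$ in $L^2(\Omega\times\Sigma)$. By the first limit in \eqref{four}, $\int_\Sigma\tilde\gamma'(X)h\to0$ in probability for each $h\in L^2(\Sigma)$. Every sequence $\eps\to0$ thus has a subsequence along which the bounded functions $\tilde\gamma'(X)$ tend to zero weakly$^*$ in $L^\infty(\Sigma)$, almost surely. Along it, $\tilde\gamma'(X)\bar v_0\to0$ weakly in $L^2(\Sigma)$, and hence strongly in $\cY$. Dominated convergence gives the second limit in \eqref{goal}.
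\end{proof}

\section{Maximum principle}

We work in the setting of Theorem \ref{main} or Theorem \ref{nonlin}, with the source $K$ specified there. Let $U$ be any nonempty Borel subset of a Euclidean space. A control is a $U$-valued function $u(t,\xi)$ that is measurable for the product of the progressive $\sigma$-field and the Borel $\sigma$-field of $\Gamma$. With $\rho\in L^2(\Ob)$ and $\tilde\rho\in L^2(\Gamma)$, assume:
\begin{description}
\item[(L$_0$)] $\mathsf g$ and $\bar\ell$ are Carath\'eodory on $\Gamma\times U$, and $|\mathsf g|^2+|\bar\ell|\le\tilde\rho(\xi)^2$.
\item[(L$_1$)] $\ell$ and $\psi$ are Carath\'eodory and $C^1$ in $y$, with
\[
|\ell|+|\psi|\le C(\rho(x)^2+y^2),\qquad|D_y\ell|+|D_y\psi|\le C(\rho(x)+|y|).
\]
\end{description}
Put $g^u=\mathsf g(\cdot,u)$. Let $J(u)$ be the cost \eqref{cost} evaluated at the renormalized solution $y^{g^u}$.

Suppose that $\ba(x,\cdot)$ is $C^1$, and let $y^*$ be the limit state of a control $u^*$. The matrix $D_\zeta\ba(x,\nabla y^*)$ is bounded and uniformly elliptic. Hence, path by path, there is a unique $\Pi\in\cE$ with $\Pi(T)=D_y\psi(\cdot,y^*(T))$ and
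\begin{equation}\label{adj}
-\tfrac d{dt}(\Pi,\varphi)_0+\int_\Ob D_\zeta\ba(x,\nabla y^*)\nabla\varphi\cdot\nabla\Pi\,dx
+\langle\gamma_*\bar\Pi,\bar\varphi\rangle=(D_y\ell(\cdot,y^*),\varphi)_0
\end{equation}
for all $\varphi\in V$. It belongs to $L^2(\Omega;\cE)$. Let $\bar P(t)$ be a progressive version of $\E[\bar\Pi(t)\mid\mathcal F_t]$.

\begin{theorem}\label{mp}
Assume (L$_0$), (L$_1$) and the hypotheses of Theorem \ref{main} or of Theorem \ref{nonlin}.
\begin{enumerate}
\item[(i)] $\sup_u|J_\eps(u)-J(u)|\to0$. In particular, $\inf J_\eps\to\inf J$.
\item[(ii)] Suppose that $\ba(x,\cdot)$ is $C^1$ and that $u^*$ minimizes $J$. Then, $\mathbb P\otimes dt\otimes d\xi$-almost everywhere,
\begin{equation}\label{pmp}
\bar\ell(\xi,u^*)-\bar P\,\mathsf g(\xi,u^*)=\min_{v\in U}\big[\bar\ell(\xi,v)-\bar P\,\mathsf g(\xi,v)\big].
\end{equation}
\end{enumerate}
\end{theorem}

\noindent\textit{Remark.} The adjoint state has finite energy and needs no renormalization. Compared with the adjoint equation of \cite{BZ}, the boundary condition in \eqref{adj} is static, and the random coefficient $D_y\gamma(\xi,\bar y)$ is replaced by the deterministic $\gamma_*$.

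\begin{proof}
All paths of all the $g^u$ lie in one ball of $L^2(\Sigma)$. Part (i) thus follows from \eqref{conv}, \eqref{lip} and (L$_1$).

For (ii) we use diffuse variations, as in \cite{LY}. Let $I(g)$ be the part of the cost that involves $y^g$. Take a control $v$ and $\theta\in(0,1)$, and put $g^*=g^{u^*}$ and $h=g^v-g^*$. Let $u_j=v$ when the fractional part of $jt$ is less than $\theta$, and $u_j=u^*$ otherwise. On every path, $g^{u_j}\to g^*+\theta h$ weakly in $L^2(\Sigma)$, and hence strongly in $\cY$. By \eqref{lip}, we can pass to the limit in $J(u_j)\ge J(u^*)$:
\begin{equation}\label{var2}
\frac{I(g^*+\theta h)-I(g^*)}\theta+\E\int_\Sigma[\bar\ell(\xi,v)-\bar\ell(\xi,u^*)]\ge0 .
\end{equation}

The quotient $Y_\theta=(y^{g^*+\theta h}-y^*)/\theta$ is bounded in $\cE$ by a deterministic constant. Subtracting the two equations \eqref{veq} cancels $F_0$ and the noise. We obtain $Y_\theta(0)=0$ and
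\[
\tfrac d{dt}(Y_\theta,\varphi)_0+\int_\Ob M_\theta\nabla Y_\theta\cdot\nabla\varphi\,dx
+\langle\gamma_*\bar Y_\theta+h,\bar\varphi\rangle=0,
\]
where $M_\theta=\int_0^1D_\zeta\ba(x,\nabla y^*+\lambda\theta\nabla Y_\theta)\,d\lambda$. Let $Y_0$ solve this equation with $M_0=D_\zeta\ba(x,\nabla y^*)$. As $\theta\to0$, $M_\theta\to M_0$ boundedly in measure. The energy estimate gives
\[
\|Y_\theta-Y_0\|_\cE\le C\|(M_\theta-M_0)\nabla Y_0\|_{L^2((0,T)\times\Ob)}\to0 .
\]
By (L$_1$) and duality with \eqref{adj}, the first term of \eqref{var2} tends to
\[
\E\Big[\int_0^T(D_y\ell(\cdot,y^*),Y_0)_0\,dt+(\Pi(T),Y_0(T))_0\Big]
=-\E\int_\Sigma h\bar\Pi=-\E\int_\Sigma h\bar P .
\]
The last equality holds because $h$ is progressive. Thus, for every control $v$,
\[
\E\int_\Sigma\big[\bar\ell(\xi,v)-\bar P\mathsf g(\xi,v)-\bar\ell(\xi,u^*)+\bar P\mathsf g(\xi,u^*)\big]\ge0 .
\]
Given $v_0\in U$, take $v=v_0$ on the set where the integrand with $v=v_0$ is negative, and $v=u^*$ elsewhere. This set must be null. Letting $v_0$ range over a countable dense subset of $U$ proves \eqref{pmp}.
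\end{proof}

\end{document}
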